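# Multi-Resource Scheduling of Moldable Jobs with Superlinear Speedups under Precedence Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** The known guarantees for moldable workflows on $d$ resource types assume that multiplying all the resources of a job by $\lambda$ speeds it up by at most $\lambda$. This excludes jobs whose resources reinforce one another, such as cores and cache. We ask how much it costs to admit such jobs when minimizing the makespan, with execution times given as tables. If the speedup is at most linear in each resource separately, so that the combined speedup may reach $\lambda^d$, we obtain an approximation ratio of $d+O(d^{4/5}\log^{1/5}d)$ for all precedence graphs and all capacities. If the speedup in each resource has exponent at most $\alpha\ge1$, we obtain $(\sqrt{\kappa_\alpha d}+1)^2$, where $\kappa_1=2$ and $\kappa_\alpha\sim\alpha/\ln\alpha$. Relative to the standard area and critical-path bound, these ratios are asymptotically tight as $d\to\infty$ and $\alpha\to\infty$, respectively. Finally, we give instances with large capacities on which every list schedule, for every allocation and priority rule, loses a factor arbitrarily close to $d+1$. This answers a question of Perotin, Sun and Raghavan.

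## 1 Introduction

A workflow on a High-Performance Computing system is a set of parallel jobs linked by precedence constraints. The jobs compete for several types of resources, such as cores, cache and memory bandwidth. They are often *moldable*: the scheduler chooses how much of each resource a job receives, and the choice is final once the job starts.

Perotin, Sun and Raghavan [14] gave the first approximation algorithm for this setting. With $d$ resource types, its ratio is $1.619d+2.545\sqrt d+1$ if every capacity is at least 7. For large $d$, the ratio is $d+O(d^{2/3})$ if every capacity is at least $d^{2/3}$. Their analysis requires that multiplying all resources by $\lambda$ gives a speedup of at most $\lambda$. We call such jobs *jointly monotonic*. The authors note that the cache effect violates this condition, and they set such jobs aside.

The condition is essential to their algorithm. Consider a single job with execution time $\prod_{i=1}^d P/p^{(i)}$, where $p^{(i)}$ is its allocation of resource $i$ and every capacity is the even number $P$. Its speedup is linear in each resource, and the optimal makespan is 1. Their algorithm grants at most half of each resource, so it takes time at least $2^d$.

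In this paper, we ask what superlinear speedups really cost. The answer depends on whether the superlinearity arises across resources or within one resource. Call a job *$\alpha$-monotonic* if multiplying any one resource by $\lambda \ge 1$ gives a speedup between 1 and $\lambda^\alpha$. We prove the following results, where the algorithms run in time polynomial in the size of the execution time tables.

- For 1-monotonic jobs, a ratio of $d+O(d^{4/5}\log^{1/5}d)$ for all graphs and all capacities. Thus, superlinearity across resources leaves the leading term unchanged.
- For $\alpha$-monotonic jobs, a ratio of $(\sqrt{\kappa_\alpha d}+1)^2$ for all $d$, all graphs and all capacities, where $\kappa_1=2$ and $\kappa_\alpha\sim\alpha/\ln\alpha$. Both ratios improve for series-parallel graphs.
- Matching bounds relative to the area and critical-path bound. The worst-case gap between the optimum and this bound is $(1+o(1))d$ for $\alpha=1$ and large $d$. It exceeds $d$ by a constant factor for each $\alpha>1$, and it is $(1+o(1))\,d\alpha/\ln\alpha$ for large $\alpha$.
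- A lower bound of $d+1$ on the ratio of every list scheduling scheme, even for jointly monotonic jobs, when capacities may be large. The bound in [14] is $d$ and covers only local priority rules; global rules were left open there.

The first result also strengthens [14] in its own model, because the leading coefficient 1 no longer needs large capacities. Where the large-capacity bound of [14] applies, its second-order term is smaller than ours.

Section 2 discusses related work, and Section 3 defines the model. Section 4 gives the algorithms and their analysis, and Section 5 treats series-parallel graphs. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Related Work

### 2.1 Moldable Job Scheduling

For monotonic jobs on one resource with precedence constraints, Lepère et al. [12] obtained the ratio $3+\sqrt5$, and Jansen and Zhang [11] obtained about 4.73. Jansen and Ohnesorge [10] recently reached $2+\epsilon$ and showed that $2-\epsilon$ is NP-hard. These algorithms use the fact that shrinking a job never increases its work. This fails for superlinear speedups.

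Without any assumption on speedups, the problem contains the scheduling of rigid jobs. On one resource, ratios logarithmic in the number $n$ of jobs are known for that problem [1, 4, 15], and Das and Sun [3] rule out a constant ratio unless P = NP. Some assumption is therefore needed for guarantees such as ours.

We borrow several ideas from this literature. Our first phase is Skutella's rounding [16], as used in [11, 14]. Our list algorithm adapts the utilization threshold of Feldmann et al. [5]. Batching jobs by dyadic intervals appears in [15], and a clock that pauses while running jobs continue appears in [10]. Chains of jobs at geometrically decreasing scales were used for lower bounds in [1].

### 2.2 Multi-Resource Scheduling

Garey and Graham [6] analyzed list scheduling of rigid jobs on $d$ resources. Sun et al. [17] gave a $2d$-approximation for independent moldable jobs. The closest work to ours is [14], whose model and makespan lower bound we adopt. Speeds that are products of powers of the allocations have been used to model cache and memory bandwidth [18]. We know of no earlier ratio that is linear in $d$ and independent of $n$ for precedence-constrained jobs with superlinear combined speedups.

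Our main algorithm uses the non-overlapping codes of Gilbert [7] and Levenshtein [13]; see also Blackburn [2]. We have not seen them used in this way in scheduling.

## 3 Models

### 3.1 Scheduling Model

There are $n$ jobs and $d$ resource types, and type $i$ has capacity $P^{(i)}$. A directed acyclic graph specifies the precedence constraints.

**Assumption 1 (Integral Resources).** Capacities are positive integers. An allocation is an integer vector $p$ with $0\le p^{(i)}\le P^{(i)}$.

**Assumption 2 (Known Execution Times).** The input lists the time $t_j(p)$ of every job $j$ under every allocation $p$. Each entry is a positive rational or $\infty$, and the entry for the full allocation is finite.

An infinite entry means that the job lacks a resource it needs.

**Assumption 3 ($\alpha$-Monotonic Jobs).** Let $\alpha\ge1$ be a rational constant. If $p$ and $q$ differ only in type $i$ and $p^{(i)}<q^{(i)}$, then $t_j(q)\le t_j(p)$. If moreover $p^{(i)}\ge1$, then
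$$t_j(p)\le\big(q^{(i)}/p^{(i)}\big)^{\alpha}\,t_j(q).$$

Joint monotonicity [14] requires $t_j(q)\le t_j(p)\le\max_i(q^{(i)}/p^{(i)})\,t_j(q)$ whenever $p\le q$ coordinatewise. It implies Assumption 3 with $\alpha=1$. Conversely, Assumption 3 with $\alpha=1$ gives only the product of the ratios in place of their maximum.

### 3.2 Problem Statement

A schedule gives each job an allocation and a starting time. Jobs run without interruption, start only after their predecessors complete, and never jointly exceed a capacity. We minimize the makespan $T$, and write $T_{\rm opt}$ for its optimal value.

A job is *ready* once its predecessors have completed. A *list schedule* is a schedule in which no ready job ever waits while its allocation fits in the free resources. List scheduling [8] produces such a schedule under any allocation and any priority rule.

### 3.3 Lower Bound on Optimal Makespan

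**Definition 1.** The average area of job $j$ under allocation $p$ is
$$a_j(p)=\frac{t_j(p)}{d}\sum_{i=1}^d \frac{p^{(i)}}{P^{(i)}}.$$
For allocations $\mathbf p=(p_1,\dots,p_n)$ with finite times, let $A(\mathbf p)=\sum_j a_j(p_j)$, and let $C(\mathbf p)$ be the largest total execution time along a path. Put $L(\mathbf p)=\max(A(\mathbf p),C(\mathbf p))$ and $L_{\min}=\min_{\mathbf p}L(\mathbf p)$.

**Lemma 1 ([14]).** $T_{\rm opt}\ge L_{\min}$.

*Proof.* In a schedule of makespan $T$, every path takes time at most $T$, and type $i$ supplies at most $P^{(i)}T$ units of work. ∎

## 4 Multi-Resource Scheduling Algorithms and Approximation Results

Both algorithms first choose a *reference allocation* for each job. Shrinking a job in many resource types at once is expensive, so we do not cap these allocations in advance. The second phase shrinks a job only after seeing which resources are occupied.

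### 4.1 Phase 1: Resource Allocation

The next lemma is the rounding of [16] in the form used in [14]. We include a proof to show that it needs no monotonicity.

**Lemma 2.** For $\rho\in(0,1)$, one can find in polynomial time allocations $\mathbf p'$ with $C(\mathbf p')\le L_{\min}/\rho$ and $A(\mathbf p')\le L_{\min}/(1-\rho)$.

*Proof.* Give each job a probability distribution over its allocations of finite time, with mean time $\bar t_j$ and mean area $\bar a_j$. Minimize $L$ subject to $\sum_j\bar a_j\le L$ and $\sum_{j\in f}\bar t_j\le L$ for every path $f$. With completion-time variables, this is a linear program of polynomial size. Its value is at most $L_{\min}$.

By Markov's inequality, the allocations of $j$ with time at most $\bar t_j/\rho$ have probability at least $1-\rho$. The one of least area among them therefore has area at most $\bar a_j/(1-\rho)$. Take it as $p'_j$. ∎

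**Definition 2.** Given reference allocations $\mathbf p'$, job $j$ has

- *reference time* $t'_j=t_j(p'_j)$;
- *shares* $x_j^{(i)}=p_j'^{(i)}/P^{(i)}$ and *peak* $m_j=\max_i x_j^{(i)}$;
- *size* $\sigma_j=\min\big(1,\sum_i x_j^{(i)}\big)$ and *volume* $w_j=\sigma_jt'_j$.

Write $w(B)$ for the total volume of a set $B$ of jobs, $W$ for the total volume of all jobs, and $C=C(\mathbf p')$. Then $W\le d\,A(\mathbf p')$.

The *load* at a given time is $u=\sum_i u^{(i)}$, where $u^{(i)}$ is the occupied fraction of type $i$.

**Lemma 3 (Fitting).** Suppose that the load is $u<1$ and that $p'_j$ does not fit in the free resources. Reduce each coordinate of $p'_j$ that does not fit to the free amount. Then $j$ runs in time at most $w_j/(1-u)^\alpha$.

*Proof.* Let $S\neq\emptyset$ be the set of reduced coordinates. Since $u<1$, each of them keeps at least one unit. Applying Assumption 3 one coordinate at a time bounds the execution time by
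$$t'_j\prod_{i\in S}\left(\frac{x_j^{(i)}}{1-u^{(i)}}\right)^{\alpha}.$$
All shares are at most 1, so $\prod_{i\in S}(x_j^{(i)})^\alpha\le m_j\le\sigma_j$. Also $\prod_{i\in S}(1-u^{(i)})\ge1-u$. ∎

### 4.2 Phase 2: Adaptive List Scheduling

Let $\theta\in(0,1/2]$ be the solution of $\theta=(1-\theta)^\alpha$, and put $\kappa_\alpha=1/\theta$. Then $\kappa_1=2$ and $\kappa_2=(3+\sqrt5)/2$. As $\alpha\to\infty$, the equation gives $\alpha\sim\kappa_\alpha\ln\kappa_\alpha$, so $\kappa_\alpha\sim\alpha/\ln\alpha$.

**Algorithm 1 (Adaptive List Scheduling).** At time 0 and at each completion time:

1. Scan the ready jobs in any order, and start each job whose reference allocation fits.
2. If a ready job is still waiting and the load is below $\theta$, start one such job with all the free resources. Call this job *adjusted*.

**Lemma 4.** Algorithm 1 produces a list schedule with $T\le\kappa_\alpha W+C$.

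*Proof.* Whenever a ready job waits, the load is at least $\theta$. Split $[0,T)$ into three parts.

*Some adjusted job is running.* By Lemma 3 and monotonicity, an adjusted job $j$ takes time at most $w_j/(1-\theta)^\alpha=w_j/\theta$. This part thus lasts at most $\kappa_\alpha$ times the volume of the adjusted jobs.

*No adjusted job is running, and the load is at least $\theta$.* The running jobs have total size at least $\theta$. This part lasts at most $\kappa_\alpha$ times the volume of the unadjusted jobs.

*No adjusted job is running, and the load is below $\theta$.* Build a path backwards from a job that completes last, always moving to a predecessor that completes last. At every time, some job of this path is running or is ready and waiting. In this part no ready job waits, so an unadjusted job of the path is running. This part lasts at most $C$.

It remains to check the list property for the final allocations. An unadjusted job waits only while it does not fit. An adjusted job receives all the resources that are free at a moment of load below $\theta$. That allocation cannot fit at any moment of load at least $\theta$, so it did not fit while the job waited. ∎

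### 4.3 Phase 2: Nested Scheduling

We now take $\alpha=1$ and bring the coefficient of $W$ down from 2 to nearly 1. By Lemma 3, a job that is shrunk to fit beside jobs of load $u$ processes volume at rate at least $1-u$. Nothing is lost as long as those other jobs keep running. We therefore arrange for shrunken jobs to run only beside much longer jobs.

Fix an integer $k\ge4$, and put $\epsilon=1/k$ and $M=4k^3$.

**Lemma 5 ([7, 13]).** There are $M$ binary words of a common length $r$, with $M\le2^r=O(M\log M)$, such that no nonempty proper prefix of a word is a suffix of any word.

*Proof.* Let $y=\lceil\log_2M\rceil+1$ and $z=\lceil\log_2y\rceil+1$. Take the words $0^z1v1$, where $v\in\{0,1\}^y$ does not contain $0^z$. At most a fraction $y2^{-z}\le1/2$ of the strings $v$ is excluded, so at least $M$ words remain. Also $2^r=2^{y+z+2}=O(M\log M)$.

A prefix of length at most $z$ ends in 0, whereas every word ends in 1. A longer prefix starts with $0^z$, which occurs in a word only at its beginning. ∎

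Fix these *codewords*, and put $K=2^r=O(k^3\log k)$.

#### 4.3.1 Algorithm Description

**Windows.** Let $\ell_j$ be the power of two, possibly with negative exponent, such that $\ell_j/2<t'_j\le\ell_j$. A *dyadic interval* of length $\ell$ is an interval $[N\ell,(N+1)\ell)$ with $N$ a nonnegative integer.

In topological order, give job $j$ a *window*: the earliest dyadic interval of length $K\ell_j$ that lies after the windows of all its predecessors. It ends at most $2K\ell_j<4Kt'_j$ after the last of them. By induction, all windows lie in $[0,4KC]$.

Jobs with the same window form a *batch*. They are mutually independent and share a value $\ell=\ell_j$.

**Blocks and packets.** Put $b_h=\epsilon(1+\epsilon)^h$. A job has *class* 0 if $m_j\le\epsilon$, and class $h\ge1$ if $b_{h-1}<m_j\le b_h$.

Within each class of a batch, repeatedly remove a minimal set of volume at least $k\ell$, and call it a *block*. Since $w_j\le\ell$, every block $B$ satisfies
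$$k\ell\le w(B)\le(k+1)\ell. \tag{1}$$

The leftover jobs form *packets*. Each leftover job of size greater than $\epsilon$ is a packet by itself. The other leftover jobs all have class 0. Group them greedily into packets of total size at most $2\epsilon$, all but at most one of which have total size greater than $\epsilon$.

**Lemma 6.** A batch has fewer than $M$ packets.

*Proof.* The leftover jobs of one class have volume below $k\ell$, hence total size below $2k$. Class 0 thus gives at most $2k^2+1$ packets. Class $h\ge1$ gives at most $2k/b_{h-1}=2k^2(1+\epsilon)^{1-h}$ packets, and these bounds sum to $2k^2(k+1)$. The total is at most $2k^3+4k^2+1<M$. ∎

**Slots.** The window of a batch consists of $K$ dyadic intervals of length $\ell$. Number them from left to right by the $r$-bit words in increasing order. Those numbered by codewords are the *slots* of the batch. Put all its blocks in one slot, and put each packet in a separate slot of its own.

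**Execution.** Slots refer to a virtual clock, which starts at 0 and is either stopped or runs at the speed of real time.

**Algorithm 2 (Nested Scheduling).** Process the nonempty slots by increasing left endpoint, breaking ties by decreasing length. Let the clock run to the left endpoint of the current slot, and stop it. For each block or packet $B$ in the slot:

1. Wait until $c>2\epsilon$, where $c$ is one minus the current load.
2. If $B$ is a packet of total size less than $c$, start its jobs with their reference allocations and continue at once. These are *background* jobs.
3. Otherwise, execute $B$ in the *foreground*, as described in Lemma 8, and wait until it has completed.

After the last slot, let the clock run to $4KC$.

A packet that reaches Step 3 has total size at least $c>2\epsilon$, so it consists of a single job.

#### 4.3.2 Properties of Nested Scheduling

**Lemma 7 (Separation).** If two distinct slots intersect, one contains the other and is at least $K$ times longer.

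*Proof.* Intersecting dyadic intervals are nested. A dyadic interval of length $\ell$ lies in only one dyadic interval of length $K\ell$, so it is a slot of at most one batch. The two slots therefore have different lengths.

Let the shorter one be $[N\ell,(N+1)\ell)$, and let the longer one have length $2^\Delta\ell$. Their codewords are the last $r$ bits of $N$ and of $\lfloor N/2^\Delta\rfloor$. If $0<\Delta<r$, the first $r-\Delta$ bits of the former are the last $r-\Delta$ bits of the latter. This contradicts Lemma 5. ∎

**Lemma 8 (Foreground Bound).** A block or packet $B$ that reaches Step 3 can be executed within the resources free at that moment, in a time $D$ satisfying
$$(c-\epsilon)D\le(1+2\epsilon)\,w(B)\qquad\text{and}\qquad D\le2k^2\ell.$$

*Proof.* We have $c-\epsilon>\epsilon$ and $w(B)\le(k+1)\ell$. The first inequality therefore gives $D\le(k+2)(k+1)\ell\le2k^2\ell$, and it suffices to prove the first. At least a fraction $c$ of every resource type is free.

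Suppose that $B$ is a packet, hence a single job $j$ with $\sigma_j\ge c$. If it fits, it takes time $t'_j\le w_j/c$. Otherwise Lemma 3 gives the same bound.

For a block, we show that
$$D\le\frac{(1+\epsilon)\,w(B)}{c-\epsilon}+\ell. \tag{2}$$
This suffices, because $\ell\le\epsilon w(B)$ by (1).

*Case (1): $B$ has class 0.* List schedule $B$ with its reference allocations, within the initially free resources. While a job waits, less than a fraction $\epsilon$ of some type remains available. The running jobs of $B$ then have total size greater than $c-\epsilon$. Hence all jobs start by time $w(B)/(c-\epsilon)$, and (2) follows.

In the other cases, $B$ has class $h\ge1$. Put $b=b_h$ and $D_0=(1+\epsilon)w(B)/c$. Since $\sigma_j\ge m_j>b/(1+\epsilon)$, we have
$$t'_j\le\frac{(1+\epsilon)w_j}{b}\quad(j\in B),\qquad\sum_{j\in B}t'_j\le\frac{c}{b}D_0. \tag{3}$$

*Case (2): $b>c$.* Run the jobs one at a time, shrinking them as in Lemma 3 when necessary. By (3), job $j$ takes time at most $\max(t'_j,w_j/c)\le(1+\epsilon)w_j/c$. So $D\le D_0$.

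*Case (3): $b\le c$.* Write $c=\nu b+g$, with $\nu\ge1$ an integer and $0\le g<b$. Create $\nu$ *regular lanes*, each with $\lfloor bP^{(i)}\rfloor$ units of every type $i$. Every job of $B$ fits in a regular lane. The remaining free resources form an *extra lane*, which has at least $gP^{(i)}$ units of every type $i$.

Call a job *spread* if at least two of its shares exceed $g$. Since $m_j+g\le c\le1$, a spread job satisfies
$$\sigma_j\ge m_j+g\ge\frac{b+g}{1+\epsilon}\ge\frac{c}{\nu(1+\epsilon)}.$$
The spread jobs thus have total reference time at most $\nu D_0$.

Order the jobs with the spread jobs first. Fill the regular lanes one after another, closing a lane as soon as its total time reaches $D_0$. Every regular lane finishes by time $D_0+\ell$.

Suppose that some jobs remain. The regular lanes then hold total time at least $\nu D_0$, so no remaining job is spread. By (3), the remaining jobs have total reference time at most $(c/b-\nu)D_0=(g/b)D_0$. In particular, $g>0$.

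Run these jobs one at a time in the extra lane. Each needs to be reduced in at most one coordinate, by a factor of at most $b/g$, and that coordinate keeps at least one unit. By Assumption 3, the extra lane finishes by time $D_0$. This proves (2). ∎

**Lemma 9 (Makespan Bound).** For 1-monotonic jobs, Algorithm 2 produces a valid schedule with
$$T\le\frac{k+2}{k-2}\,W+4KC.$$

*Proof.* We first check validity. A packet started in Step 2 fits, because its total size is less than $c$. Foreground jobs use only resources that were free when Step 3 began, and nothing else starts during that step.

A background job $j$ takes time at most $\ell_j$, and the clock never runs faster than real time. So $j$ completes by the time the clock reaches the right endpoint of its slot. Foreground jobs complete while the clock is stopped at the left endpoint of theirs. The slots of successive jobs lie in successive windows, so the precedence constraints hold. All jobs have completed when the clock reaches $4KC$.

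The clock runs for a total time of $4KC$. It remains to bound the time $T_{\rm stop}$ for which it is stopped. Let $u(\tau)$ be the load of the background jobs at real time $\tau$. A background job has size less than 1, so its size is the sum of its shares. Hence $\int u=W_{\rm bg}$, the total volume of the background jobs.

During a wait in Step 1, we have $u(\tau)\ge1-2\epsilon$. Such a wait $I$ therefore satisfies
$$(1-2\epsilon)|I|\le\int_Iu. \tag{4}$$

Now consider the foreground execution of some $B$ during an interval $I$ of length $D$. Let its slot have length $\ell$, and let $j$ be a background job running when $I$ begins. The slot of $j$ was processed earlier, and it still contains the current clock value. By the processing order and Lemma 7, it is the longer of the two slots, and $\ell_j\ge K\ell$. Lemma 8 now gives
$$t'_j>K\ell/2\ge2k^3\ell\ge D/\epsilon.$$

Let $E_I$ be the set of these background jobs that complete by the end of $I$. The background load starts at $1-c$ and drops only when jobs of $E_I$ complete. Thus
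$$(1-c)D\le\int_Iu+\sum_{j\in E_I}\sigma_jD\le\int_Iu+\epsilon\,w(E_I).$$
Adding the first inequality of Lemma 8 yields
$$(1-\epsilon)D\le(1+2\epsilon)\,w(B)+\int_Iu+\epsilon\,w(E_I). \tag{5}$$

The intervals in (4) and (5) are disjoint, and so are the sets $E_I$. Summing, we obtain
$$(1-2\epsilon)T_{\rm stop}\le(1+2\epsilon)(W-W_{\rm bg})+(1+\epsilon)W_{\rm bg}\le(1+2\epsilon)W.\qquad∎$$

### 4.4 Approximation Results

Suppose that the second phase guarantees $T\le\gamma_1W+\gamma_2C$. Apply Lemma 2 with $\rho=\sqrt{\gamma_2}/(\sqrt{\gamma_1d}+\sqrt{\gamma_2})$. Since $W\le dA(\mathbf p')$, we get
$$T\le\left(\frac{\gamma_1d}{1-\rho}+\frac{\gamma_2}{\rho}\right)L_{\min}=\big(\sqrt{\gamma_1d}+\sqrt{\gamma_2}\big)^2L_{\min}. \tag{6}$$

**Theorem 1.** For $\alpha$-monotonic jobs, any $d\ge1$, any capacities and any precedence graph, one can compute in polynomial time a list schedule with
$$\frac{T}{T_{\rm opt}}\le\frac{T}{L_{\min}}\le\big(\sqrt{\kappa_\alpha d}+1\big)^2.$$
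For $\alpha=1$, the ratio is $2d+2\sqrt{2d}+1$.

*Proof.* Combine Lemmas 1 and 4 with (6). ∎

**Theorem 2.** For 1-monotonic jobs, any $d\ge2$, any capacities and any precedence graph, one can compute in polynomial time a schedule with
$$\frac{T}{T_{\rm opt}}\le\frac{T}{L_{\min}}\le d+O\big(d^{4/5}\log^{1/5}d\big).$$

*Proof.* By Lemma 9 and (6),
$$\frac{T}{L_{\min}}\le\left(\sqrt{\tfrac{k+2}{k-2}\,d}+2\sqrt K\right)^2=d+O\big(d/k+\sqrt{dK}+K\big).$$
Take $k=\max\big(4,\lceil(d/\ln d)^{1/5}\rceil\big)$, so that $K=O(d^{3/5}\log^{2/5}d)$. Algorithm 2 handles at most $n$ nonempty slots, and its running time is polynomial in $k$ and the input size. ∎

The constants in Theorem 2 are large, so Theorem 1 gives the better bound for small $d$.

## 5 Improved Approximation Results for Some Special Graphs

A precedence order is *series-parallel* if it is built from single jobs by two operations: disjoint union, and placing one order entirely before another. In-trees, out-trees and independent jobs are examples. For these orders, the dynamic program used in [12, 14] replaces Lemma 2.

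**Lemma 10.** For a series-parallel order and $\delta>0$, one can find $\mathbf p'$ with $L(\mathbf p')\le(1+\delta)L_{\min}$, in time polynomial in the input size and $1/\delta$.

*Proof.* Lemma 2 with $\rho=1/2$ gives a value $X\in[L_{\min},2L_{\min}]$. Round all areas up to multiples of the unit $\delta X/(2n)$. This adds at most $\delta L_{\min}$ to any total area. Allocations attaining $L_{\min}$ then use at most $2n/\delta+n$ units.

For each part of the decomposition and each integer budget up to this bound, compute the shortest critical path within the budget. At a composition, try every split of the budget. The two path lengths are added for a series composition, and their maximum is taken for a union. At the root, choose the budget that minimizes the maximum of rounded area and path length. ∎

**Theorem 3.** For series-parallel orders and any capacities, the following ratios are achievable in polynomial time:

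- $(1+\delta)(\kappa_\alpha d+1)$ for $\alpha$-monotonic jobs and any fixed $\delta>0$;
- $d+O(d^{3/4}\log^{1/4}d)$ for 1-monotonic jobs and $d\ge2$.

*Proof.* The first ratio follows from Lemmas 4 and 10. For the second, use Lemmas 9 and 10 with $\delta=1/d$ and $k=\max\big(4,\lceil(d/\ln d)^{1/4}\rceil\big)$. The ratio is then $d+O(d/k+K)$. ∎

## 6 Lower Bounds

### 6.1 Lower Bound for List Scheduling

A scheduler that knows the whole graph has two ways to protect critical jobs. It can give them priority, and it can give jobs unneeded resources so that they block others or are blocked themselves. We show that the two together do not suffice.

**Theorem 4.** For every $d\ge1$ and $\delta\in(0,1]$, there is an instance with jointly monotonic jobs and a series-parallel order such that $T_{\rm opt}\le1+\delta$, while every list schedule, under any allocations, has $T\ge d+1$.

*Proof.* Put
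$$\Lambda=\lceil4d/\delta\rceil,\quad g=2d(d+1)\Lambda,\quad P=g^{\Lambda+1},\quad N=4dP+2,\quad\eta=\frac{2}{\Lambda N}.$$
Every capacity is $P$. Each job needs one unit of each type in some set, and gains nothing from further resources. Such jobs are jointly monotonic.

There are $dN$ *layers* in series, divided into $d$ consecutive *phases* of $N$ layers. Each layer has $P$ independent *short* jobs. These need every resource type, and their times are $\eta(1+2^{-q})$ for $q=1,\dots,P$.

There are also *long* jobs, which take time 1 and have no successors. For each $i$, a group $G_i$ of $P-1$ long jobs needs type $i$ and is preceded by all layers before phase $i$. One final long job needs type 1 and follows the last layer. This order is series-parallel.

Running the layers one by one, and then all long jobs together, takes time at most $2\eta dN+1\le1+\delta$.

Suppose that a list schedule has $T<d+1$. Say that a layer lasts from the completion of the previous layer (or time 0) until its own completion. Because of the final job, some phase $i$ lasts less than 1. No job of $G_i$ completes during this phase. Call a layer of this phase *fast* if it lasts at most $\Lambda\eta=2/N$. More than $N/2$ layers are fast.

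*Step 1: a job with a small allocation keeps waiting.* Call a long job *wide* if it receives at least $g$ units of some type. All types together supply less than $d(d+1)P$ units of work. So fewer than $d(d+1)P/g=P/(2\Lambda)$ jobs are wide.

At some time during the last fast layer, more than $P/\Lambda$ short jobs run simultaneously. They all hold type $i$. At that time, more than $P/\Lambda-1\ge P/(2\Lambda)$ jobs of $G_i$ have therefore not started, and one of them is not wide. It is ready and waiting throughout all earlier fast layers. By the list property,

(∗) throughout these layers, some resource type always has fewer than $g$ free units.

*Step 2: one of these layers is undisturbed.* There are at least $2dP+1$ earlier fast layers, and at most $dP$ long jobs. So one such layer, lasting from $\tau_0$ to $\tau_1$, has no long job starting or completing in $(\tau_0,\tau_1)$.

In a list schedule, jobs start only at time 0 or at completion times. Each job of this layer thus starts at $\tau_0$ or when another job of the layer completes. Its completion time is $\tau_0$ plus the total time of a set of jobs of the layer, among which it is strictly the last to complete. Distinct sets have distinct total times. Hence the $P$ completion times are distinct.

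*Step 3: this layer cannot be fast.* Consider $g$ consecutive completion times in $(\tau_0,\tau_1)$. Each completion frees at least one unit of every type. By (∗), some job starts at one of these times, and that job belongs to the layer.

For $\tau\ge\tau_0$, let $R(\tau)$ be the number of jobs of the layer that complete after $\tau$. At most one of them completes at $\tau_1$. So at least $\lfloor(R(\tau)-1)/g\rfloor\ge R(\tau)/g-1$ jobs of the layer start after $\tau$. They all complete after $\tau+\eta$, which gives
$$R(\tau)\le g\,\big(R(\tau+\eta)+1\big).$$
Since the layer is fast, $R(\tau_0+\Lambda\eta)=0$. It follows that
$$P=R(\tau_0)\le g+g^2+\dots+g^\Lambda<g^{\Lambda+1}=P,$$
a contradiction. ∎

Theorem 4 is unconditional, so it also covers list schemes with unlimited computing time. For $\alpha=1$, the list algorithm of Theorem 1 is thus within a factor $2+o(1)$ of the best possible list scheme as $d\to\infty$.

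### 6.2 Lower Bound for Superlinear Speedups

Let $\Gamma(d,\alpha)$ be the supremum of $T_{\rm opt}/L_{\min}$ over all instances with $d$ resource types and $\alpha$-monotonic jobs. No analysis that compares the makespan with $L_{\min}$ alone can prove a ratio below $\Gamma(d,\alpha)$.

**Theorem 5.**

1. For all $d\ge1$ and $\alpha\ge1$, we have $\Gamma(d,\alpha)\ge\dfrac{3d}{2(1+2^{-\alpha})}$. Consequently, $\Gamma(d,\alpha)/d\to1$ as $d\to\infty$ if and only if $\alpha=1$.
2. As $\alpha\to\infty$, we have $\Gamma(d,\alpha)=(1+o(1))\,d\alpha/\ln\alpha$, uniformly in $d$.

*Proof.* The upper bounds follow from Theorems 1 and 2.

For the lower bounds, take an instance on one resource with optimum $T_1$. Suppose that some allocation has area $A_1$ and critical path at most $A_1/d$. Place $d$ copies in series, with copy $i$ using only type $i$. The resulting instance has optimum $dT_1$ and $L_{\min}\le A_1$. So it suffices to bound $T_1/A_1$ from below. In both constructions, $N$ is large enough for the condition on the critical path to hold.

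*Part (1).* Take capacity 3 and $N$ independent jobs with $t(0)=\infty$, $t(1)=2^\alpha$ and $t(2)=t(3)=1$. Two units per job give $A_1=2N/3$ and critical path 1. In any schedule, the total rate of progress is at most
$$\max(1+2^{-\alpha},\,3\cdot2^{-\alpha})=1+2^{-\alpha}$$
jobs per unit of time. Hence $T_1\ge N/(1+2^{-\alpha})$.

*Part (2).* Let $\alpha$ be large. Take capacity $P=\lceil\alpha\rceil$, and put $\delta=1/\sqrt{\ln\alpha}$ and $\beta=\delta/P$. There are $N$ independent chains. Chain $q$ consists of $P^q$ *pairs*, each of *weight* $P^{-q}$. A pair consists of two jobs in sequence:

- a *serial* job, which takes time $P^{-q}$ on any $p\ge1$ units;
- a *parallel* job, which takes time $\beta P^{-q}(P/p)^\alpha$ on $p\ge1$ units.

Both take infinite time on zero units. Giving one unit to serial jobs and $P$ units to parallel jobs yields $A_1=(1+\delta)N/P$ and critical path $1+\beta$.

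Fix an optimal schedule. The *span* of a pair runs from the start of its serial job to the end of its parallel job. A pair in chain $q$ is *clean* if no serial job of a chain $q'<q$ starts or completes strictly inside its span.

Spans in one chain have disjoint interiors. So at most $2\sum_{q'<q}P^{q'}\le2P^q/(P-1)$ pairs of chain $q$ are not clean. The clean pairs therefore have total weight at least $N\big(1-\frac{2}{P-1}\big)$.

The *height* of a clean pair in chain $q$ is the number of serial jobs of chains $q'<q$ that run throughout its span. If the serial jobs of two clean pairs overlap, the pair in the higher-numbered chain has strictly greater height. Indeed, it counts the other serial job as well as every job that the other pair counts. Hence the clean pairs of any one height have total weight at most $T_1$.

Put $\zeta=\ln\alpha/(\alpha-1)$. The clean pairs of height below $\zeta P$ have total weight at most $(\zeta P+1)T_1$.

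In any other clean pair, the parallel job receives $p\le(1-\zeta)P$ units. If the pair is in chain $q$, this job has area
$$\beta P^{-q}(P/p)^{\alpha-1}\ge\beta P^{-q}e^{\zeta(\alpha-1)}=\alpha\beta P^{-q}.$$
The total area is at most $T_1$, so these pairs have total weight at most $T_1/(\alpha\beta)$. Altogether,
$$N\Big(1-\frac2{P-1}\Big)\le PT_1\Big(\zeta+\frac1P+\frac1{\alpha\delta}\Big)=(1+o(1))\,PT_1\frac{\ln\alpha}{\alpha}.$$
Since $\delta\to0$, we obtain $T_1/A_1\ge(1-o(1))\,\alpha/\ln\alpha$. ∎

## 7 Conclusion

We have studied moldable workflows whose jobs may speed up superlinearly. When the speedup is at most linear in each resource, the ratio $(1+o(1))d$ remains achievable, however strongly the resources reinforce one another and however small the capacities are. Superlinearity of exponent $\alpha$ within a resource costs a factor asymptotic to $\alpha/\ln\alpha$ relative to $L_{\min}$. We have also shown that global priorities cannot bring list scheduling below $d+1$. Table 1 collects the approximation ratios.

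**Table 1: Approximation ratios, valid for all capacities.**

| Precedence | 1-monotonic jobs | $\alpha$-monotonic jobs |
|---|---|---|
| General graphs | $2d+2\sqrt{2d}+1$ and $d+O(d^{4/5}\log^{1/5}d)$ | $(\sqrt{\kappa_\alpha d}+1)^2$ |
| Series-parallel orders | $(1+\delta)(2d+1)$ and $d+O(d^{3/4}\log^{1/4}d)$ | $(1+\delta)(\kappa_\alpha d+1)$ |

Our lower bounds concern list schedules and the bound $L_{\min}$; they are not computational hardness results. Algorithm 2 need not produce a list schedule, and we do not know whether list schedules can attain the leading coefficient 1 for 1-monotonic jobs. It also remains open whether $\Gamma(d,1)=d+O(1)$, and what the leading coefficient of $\Gamma(d,\alpha)$ is for a fixed $\alpha>1$.

## References

[1] J. Augustine, S. Banerjee, and S. Irani. Strip packing with precedence constraints and strip packing with release times. In *SPAA*, 2006.

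[2] S. R. Blackburn. Non-overlapping codes. *IEEE Transactions on Information Theory*, 61(9), 2015.

[3] R. Das and H. Sun. Almost tight approximation hardness and online algorithms for resource scheduling. arXiv:2509.01086, 2025.

[4] G. Demirci, H. Hoffmann, and D. H. K. Kim. Approximation algorithms for scheduling with resource and precedence constraints. In *STACS*, 2018.

[5] A. Feldmann, M.-Y. Kao, J. Sgall, and S.-H. Teng. Optimal on-line scheduling of parallel jobs with dependencies. *Journal of Combinatorial Optimization*, 1(4), 1998.

[6] M. R. Garey and R. L. Graham. Bounds for multiprocessor scheduling with resource constraints. *SIAM Journal on Computing*, 4(2), 1975.

[7] E. N. Gilbert. Synchronization of binary messages. *IRE Transactions on Information Theory*, 6(4), 1960.

[8] R. L. Graham. Bounds for certain multiprocessing anomalies. *Bell System Technical Journal*, 45(9), 1966.

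[10] K. Jansen and F. Ohnesorge. The approximation threshold for moldable precedence scheduling. arXiv:2612.48269.

[11] K. Jansen and H. Zhang. An approximation algorithm for scheduling malleable tasks under general precedence constraints. *ACM Transactions on Algorithms*, 2(3), 2006.

[12] R. Lepère, D. Trystram, and G. J. Woeginger. Approximation algorithms for scheduling malleable tasks under precedence constraints. *International Journal of Foundations of Computer Science*, 13(4), 2002.

[13] V. I. Levenshtein. Maximum number of words in codes without overlaps. *Problems of Information Transmission*, 6(4), 1970.

[14] L. Perotin, H. Sun, and P. Raghavan. Multi-resource list scheduling of moldable parallel jobs under precedence constraints. In *ICPP*, 2021. arXiv:2106.07059.

[15] L. Perotin, H. Sun, and P. Raghavan. A new algorithm for online scheduling of rigid task graphs with near-optimal competitive ratio. In *SPAA*, 2025.

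[16] M. Skutella. Approximation algorithms for the discrete time-cost tradeoff problem. *Mathematics of Operations Research*, 23(4), 1998.

[17] H. Sun, R. Elghazi, A. Gainaru, G. Aupy, and P. Raghavan. Scheduling parallel tasks under multiple resources: List scheduling vs. pack scheduling. In *IPDPS*, 2018.

[18] S. M. Zahedi and B. C. Lee. REF: Resource elasticity fairness with sharing incentives for multiprocessors. In *ASPLOS*, 2014.
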